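# Kurtosis of elliptical distributions with unknown margins: minimax rates and a threshold in the effective rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kurtosis of an elliptical distribution can be estimated at the rate $n^{-1/2}$ when the normalized radius has a bounded eighth moment. We ask how much of this survives when each coordinate is observed through an unknown increasing transformation. Suppose that the normalized radius has a bounded $q$th moment, $q\ge8$, and that the unknown latent correlation matrix has effective rank at least $r$, where $r\ge n^\delta$ for some $\delta>0$. We prove the minimax lower bound
$$n^{-1/2}+\big(nr\sqrt{\log n}\big)^{-(q-4)/(q+1)}.$$
A rank-based estimator, tuned with the constants of the class, attains this bound for every $q>8$. For $q=8$ it does so up to a power of $\log n$ on the first term. In particular, eight moments do not suffice for uniform root-$n$ estimation when $r\sqrt{\log n}=o(n^{1/8})$. For $q>8$ we also find the exact condition on $r$ under which ranks reproduce, to first order, the estimator that observes the radii.

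## 1. Introduction

Elliptical models allow heavy tails, but they force all coordinates to have the same distribution up to location and scale. The usual remedy is the meta-elliptical, or transelliptical, model (Fang et al., 2002; Han and Liu, 2012), which leaves the margins free. Its correlation matrix can still be estimated at parametric rates through Kendall's tau (Wegkamp and Zhao, 2016; Han and Liu, 2017). We study whether inference on the kurtosis extends in the same way.

We observe independent copies $Y_1,\dots,Y_n$ of
$$Y=\big(f_1(X_1),\dots,f_p(X_p)\big)^\top,\qquad X=\xi\,\Sigma^{1/2}U. \tag{1}$$
Here the $f_j$ are unknown, continuous and strictly increasing, and $\Sigma=(\rho_{jj'})$ is an unknown positive definite correlation matrix. The vector $U$ is uniform on the unit sphere of $\mathbb R^p$, and $\xi>0$ is independent of $U$ with $\mathbb E\xi^2=p$. The target is
$$\theta=\frac{\mathbb E\xi^4}{p(p+2)}.$$

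Several estimators are available when $X$ itself is observed. Ke et al. (2018) average marginal moments over the coordinates. With known means and variances, their estimator is first-order efficient once the effective rank $\operatorname{tr}^2\Sigma/\operatorname{tr}\Sigma^2$ diverges, however slowly. Wang and Lopes (2023) use an estimating equation for squared norms, under slightly more than eight moments of $\xi$. Zhou, Xu and Wang (2024), whose paper is our starting point, use U-statistics. They assume $\mathbb E\xi^8=O(p^4)$ and $\operatorname{tr}\Sigma^4=o(\operatorname{tr}^2\Sigma^2)$, with no relation between the growth of $p$ and $n$. They give two normal limits: one for radii that concentrate as in the Gaussian model (their case (i)), and one at the rate $n^{-1/2}$ (their case (ii)).

Much less is known under (1). Genest et al. (2007) raised the problem of estimating the radial law. Derumigny and Fermanian (2022) gave sufficient conditions for its identifiability and proposed estimators in fixed dimension. We know of no published convergence rate for $\theta$ when the radial law and the margins are both unspecified.

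We prove the following results.

1. The conclusions of Zhou et al. (2024) cannot be extended to (1) by any estimator. Under their assumptions, an error of order $(nr\sqrt{\log n})^{-4/9}$ is unavoidable at effective rank $r$. The rate of their case (i) is also unattainable when $p^{10}\log^4n=o(n)$.
2. For $r\ge n^\delta$, the first of these bounds is sharp. It is the exact minimax order under eight moments when $r\le n^{1/8}/\log^Cn$. Under $q>8$ moments we obtain the exact order for all $r\ge n^\delta$.
3. For $q>8$ and $r\ge n^\delta$, ranks can reproduce the oracle estimator up to $o_p(n^{-1/2})$, uniformly, if and only if $r\sqrt{\log n}\gg n^{(9-q)/(2q-8)}$. The normal limit of case (ii), when nondegenerate, then holds with the same variance. Nine moments make the condition automatic.

The obstruction is simple. Ranks reveal the size of a very large observation only when one of its coordinates falls within the range of the smaller observations. For an isolated group of observations of size $L$, this happens in a fraction of about $1/L$ of the coordinates, which costs one moment. Most of our work goes into showing that no radial law and no correlation matrix is worse than this example.

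Section 2.1 constructs the estimator, Section 2.2 states the bounds, and Section 2.3 gives examples. Section 3 concludes, and Appendix A contains the proofs.

## 2. Main results

The quantities $p$ and $r$ depend on $n$, while $\delta\in(0,1]$, $q\ge8$ and $K>1$ are fixed.

**Assumption 2.1.** $\operatorname{tr}^2\Sigma/\operatorname{tr}\Sigma^2\ge r$, where $n^\delta\le r\le p$.

**Assumption 2.2.** $\mathbb E\xi^q\le Kp^{q/2}$.

Let $\mathcal M_n$ be the set of all specifications of (1) that satisfy both assumptions.

### 2.1. Methodology

In the construction we take $r\le n$ and $q<9$. A larger $r$ is replaced by $n$, and a larger $q$ by some $q'\in(8,9)$ with $(1+\delta)(q'-4)/(q'+1)>1/2$.

Write $X=SV$ with $S=\xi/\sqrt p$ and $V=\sqrt p\,\Sigma^{1/2}U$. Every $|V_j|$ has the known tail function $G(t)=\Pr(\sqrt p\,|U_1|>t)$. The proportion of entries in row $i$ whose absolute value exceeds $x$ therefore measures $x/S_i$. A threshold defined by ranks has an unknown latent value, but two thresholds can be compared through the rows that they both cut. We estimate all thresholds in a common unit in this way, and the unit cancels from $\theta$.

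Set
$$k=\lfloor r^{1/20}\rfloor,\qquad u=\frac1{128K},\qquad h=\frac{\sqrt{u\log k}}{40},\qquad L=\min\big\{n^{1/q},(nrh)^{1/(q+1)}\big\}.$$
Fix nondecreasing $C^\infty$ functions $g_0,g_1$ on $[0,1]$. The function $g_0$ equals $0$ on $[0,u/8]$ and $1$ on $[u/4,1]$. The function $g_1$ equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. Let $\mathcal G$ be the set of $g\in C^3[0,1]$ that vanish on $[0,u/8]$ and satisfy $|g'''|\le1$.

*Choosing columns.* Draw $k+n$ column indices independently and uniformly, and let $J$ be the list of the first $k$. Set aside $\lceil n/k\rceil$ rows, and compute from them $\hat\rho_{jj'}=\sin(\pi\hat\tau_{jj'}/2)$ for the drawn columns, where $\hat\tau$ is Kendall's tau. Let $J'$ list, with multiplicity, the other draws $j'$ for which $\max_{j\in J}|\hat\rho_{jj'}|\le k^{-6}$. In the rest of the construction and in its analysis, $n$ is the number of remaining rows.

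*Reference functions.* Define
$$P(t)=\frac1k\sum_{j\in J}\mathbf 1(|V_j|>t),\qquad Q(t)=\frac1{|J'|}\sum_{j\in J'}\mathbf 1(|V_j|\le t),$$
and, for $\ell=2,4$,
$$\Gamma_g(t)=\mathbb E\,g(P(t)),\qquad \Lambda(\lambda,t)=\mathbb E\big[g_0(P(t))Q(\lambda t)\big],\qquad \kappa_\ell=\int_0^\infty\ell t^{\ell-1}\Gamma_{g_1}(t)\,dt.$$
These involve $\Sigma$ only through its submatrices indexed by $J\cup\{j\}$, $j\in J'$. Replacing $\rho$ by $\hat\rho$ in each submatrix gives $\hat\Gamma_g$, $\hat\Lambda$ and $\hat\kappa_\ell$.

*Rank statistics.* A *level* is an integer $1\le m<n/2$. Let $I_{ij}(m)$ indicate that $Y_{ij}$ is among the $m$ largest or the $m$ smallest entries of column $j$, and let $I_{ij}(0)=0$. Put
$$\hat P_i(m)=\frac1k\sum_{j\in J}I_{ij}(m),\qquad \hat Q_i(m)=\frac1{|J'|}\sum_{j\in J'}\{1-I_{ij}(m)\},$$
$$T(m,m')=\sum_ig_0(\hat P_i(m))\hat Q_i(m'),\qquad A(m)=\sum_ig_1(\hat P_i(m)).$$

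*Ratios of thresholds.* For each level $m$, choose positive rationals $\hat t_{1m},\dots,\hat t_{nm}$ that bring
$$\sup_{g\in\mathcal G}\Big|\sum_ig(\hat P_i(m))-\sum_i\hat\Gamma_g(t_i)\Big| \tag{2}$$
within $1$ of its infimum over $t_1,\dots,t_n$. Put $\hat H_m(\lambda)=\sum_i\hat\Lambda(\lambda,\hat t_{im})$. The ratio of the threshold at level $m'$ to the threshold at level $m$ is estimated by
$$\hat\lambda(m,m')=\inf\{\lambda>0:\hat H_m(\lambda)\ge T(m,m')\}\in[0,\infty].$$

*The estimator.* The unit is the threshold at level $m_0=\lfloor un/2\rfloor$. Large thresholds are compared with a second reference level $m_1$, the smallest level with $\hat\lambda(m_0,m_1)\le h$. This second level is what gains the factor $\sqrt{\log n}$ in the rate. With $\bar x_m=(n/m)^{1/q}\log n$, define
$$\hat x_m=\begin{cases}\hat\lambda(m_0,m),&m\ge m_1,\\ \min\{h/\hat\lambda(m,m_1),\ \bar x_m,\ L\},&m<m_1,\end{cases}$$
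and
$$\hat\mu_\ell=\frac1{n\hat\kappa_\ell}\sum_m\hat x_m^\ell\{A(m)-A(m-1)\},\qquad \hat\theta_n=\frac p{p+2}\,\frac{\hat\mu_4}{\hat\mu_2^2}.$$
We set $\hat\theta_n=1$ if any step is undefined.

### 2.2. Minimax rates

Put
$$\varepsilon_n=\big(nr\sqrt{\log n}\big)^{-(q-4)/(q+1)}.$$

**Theorem 2.1.** *There is $c=c(q,K)>0$ such that, for all large $n$,*
$$\inf_{\tilde\theta}\ \sup_{\mathcal M_n}\ \Pr\big\{|\tilde\theta-\theta|\ge c\,(n^{-1/2}+\varepsilon_n)\big\}\ge\frac14.$$
*The infimum is over all estimators based on $Y_1,\dots,Y_n$, including randomized ones.*

*Remark 1.* The proof needs only $p\to\infty$ and $1\le r\le p$. It uses a single matrix $\Sigma$, which may be revealed to the statistician and equals $I_p$ when $r=p$. If $r\to\infty$, the latent distributions in the proof satisfy both standing assumptions of Zhou et al. (2024).

For the upper bound we compare $\hat\theta_n$ with the oracle that observes the radii up to a common scale:
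$$\theta_n^\circ=\frac p{p+2}\cdot\frac{n^{-1}\sum_i\xi_i^4}{\big(n^{-1}\sum_i\xi_i^2\big)^2}.$$
Chebyshev's inequality gives $\theta_n^\circ-\theta=O_p(n^{-1/2})$ uniformly over $\mathcal M_n$.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, there are $c,C>0$ depending only on $(\delta,q,K)$ such that, uniformly over $\mathcal M_n$:*

*(i) if $q=8$, then $\hat\theta_n-\theta_n^\circ=O_p(\varepsilon_n+n^{-1/2}\log^Cn)$;*

*(ii) if $q>8$, then $\hat\theta_n-\theta_n^\circ=O_p(\varepsilon_n+n^{-1/2-c})$.*

Thus the minimax rate in probability is $n^{-1/2}+\varepsilon_n$ for every $q>8$. For $q=8$ it is $(nr\sqrt{\log n})^{-4/9}$ when $n^\delta\le r\le n^{1/8}/\log^{C'}n$, for a suitable $C'$. For larger $r$ it is $n^{-1/2}$ up to a power of $\log n$.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold with $q>8$. An estimator $\tilde\theta$ with $\tilde\theta-\theta_n^\circ=o_p(n^{-1/2})$ uniformly over $\mathcal M_n$ exists if and only if*
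$$\frac{r\sqrt{\log n}}{n^{(9-q)/(2q-8)}}\to\infty. \tag{3}$$
*If (3) holds, then $\sqrt n(\hat\theta_n-\theta)/\sigma\xrightarrow{d}N(0,1)$ along every sequence in $\mathcal M_n$ with $\liminf\sigma>0$, where*
$$\sigma^2=\operatorname{var}\big[(S^2-1)^2-2\operatorname{var}(S^2)\,S^2\big].$$

This $\sigma^2$ is the variance that Zhou et al. (2024) obtain in case (ii), with $X$ observed.

### 2.3. Examples

**Example 2.1 (Two normal scale mixtures).** Let $Z\sim N(0,\Sigma)$, and let $\zeta$ be an independent Bernoulli variable with mean $\pi_n$. Suppose that $B\to\infty$ and $\pi_nB^4\to0$. Put
$$X^{(0)}=B^\zeta Z,\qquad X^{(1)}=(2B)^\zeta Z.$$
Let $b_n=3\sqrt{\log n}$. Let $f$ be odd, continuous and strictly increasing, with $f(x)=x$ on $[0,b_n]$ and $f(x)=2x$ on $[2b_n,\infty)$. Apply $f$ to each coordinate of $X^{(0)}$ to get $Y^{(0)}$, and let $Y^{(1)}=X^{(1)}$.

Both vectors follow (1), since the normalization of $\xi$ can be absorbed into the $f_j$. A normal scale mixture with multiplier $R$ has $\theta=\mathbb ER^4/(\mathbb ER^2)^2$, so
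$$\theta^{(1)}-\theta^{(0)}=(15+o(1))\,\pi_nB^4. \tag{4}$$
We have $Y^{(0)}=Y^{(1)}$ if $\zeta=0$ and $\max_j|Z_j|\le b_n$, and also if $\zeta=1$ and $\min_j|Z_j|\ge2b_n/B$. The total variation distance between the two samples is therefore at most
$$n\Pr\Big(\max_j|Z_j|>b_n\Big)+n\pi_n\Pr\Big(\min_j|Z_j|<\frac{2b_n}B\Big). \tag{5}$$

**Example 2.2 (Nearly Gaussian radii).** In Example 2.1, take $\Sigma=I_p$ with $p\to\infty$ and $p^{10}\log^4n=o(n)$. Let $B^9=nb_n/p$ and $\pi_n=\alpha_np^{-2}B^{-8}$, where $\alpha_n\to0$. Since $\pi_nB^8=o(p^{-2})$, both radial laws satisfy
$$\operatorname{var}(S^2)=\frac{2+o(1)}p,\qquad \operatorname{var}\{(S^2-1)^2\}=\frac{8+o(1)}{p^2}.$$
These are the conditions of case (i) in Zhou et al. (2024), where the rate is $1/(p\sqrt n)$. By a union bound, (5) is at most $2\alpha_n+o(1)$. By (4),
$$p\sqrt n\,(\theta^{(1)}-\theta^{(0)})\asymp\alpha_n\Big(\frac n{p^{10}\log^4n}\Big)^{1/18},$$
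which diverges if $\alpha_n\to0$ slowly enough. Hence no estimator based on $Y_1,\dots,Y_n$ has error $O_p(1/(p\sqrt n))$ under both models.

**Example 2.3 (Student and Laplace copulas).** Let $X$ be multivariate $t$ with a fixed number $\nu>9$ of degrees of freedom, or multivariate Laplace. Assumption 2.2 holds with $q=9$ and a suitable $K$, so (3) follows from Assumption 2.1. For arbitrary continuous margins, $\sqrt n(\hat\theta_n-\theta)$ is then asymptotically normal. Its limiting variances are those computed by Zhou et al. (2024) for the untransformed data, respectively
$$\frac{8(\nu-2)^2(\nu+4)}{(\nu-4)^3(\nu-6)(\nu-8)}\qquad\text{and}\qquad4.$$

## 3. Conclusions

When $X$ is observed, eight moments give root-$n$ estimation of $\theta$ in every dimension. With unknown margins, this requires a polynomially large effective rank, and further moments reduce the required exponent from $1/8$ at $q=8$ to $0$ at $q=9$.

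We have not removed the logarithmic factor in Theorem 2.2(i). Our upper bound does not cover effective ranks that grow more slowly than every power of $n$, and we do not claim that the exponent $1/10$ in Example 2.2 is sharp. The estimator is designed to establish the rates. It needs $(r,\delta,q,K)$, and we make no claim about its computational cost or its behaviour in small samples.

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280, 643–689.

Derumigny, A. and Fermanian, J.-D. (2022). Identifiability and estimation of meta-elliptical copula generators. *J. Multivariate Anal.* 190, 104962.

Fang, H.-B., Fang, K.-T. and Kotz, S. (2002). The meta-elliptical distributions with given marginals. *J. Multivariate Anal.* 82, 1–16.

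Genest, C., Favre, A.-C., Béliveau, J. and Jacques, C. (2007). Metaelliptical copulas and their use in frequency analysis of multivariate hydrological data. *Water Resour. Res.* 43, W09401.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

Han, F. and Liu, H. (2012). Transelliptical component analysis. *Adv. Neural Inf. Process. Syst.* 25.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* 23, 23–57.

Ke, Z. T., Bose, K. and Fan, J. (2018). Higher moment estimation for elliptically-distributed data: is it necessary to use a sledgehammer to crack an egg? arXiv:1812.05697.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *J. Eur. Math. Soc.* 23, 765–843.

Lindskog, F., McNeil, A. and Schmock, U. (2003). Kendall's tau for elliptical distributions. In *Credit Risk*, 149–156. Physica-Verlag.

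Wang, S. and Lopes, M. E. (2023). A bootstrap method for spectral statistics in high-dimensional elliptical models. *Electron. J. Stat.* 17, 1848–1892.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* 22, 1184–1226.

Zhou, B., Xu, P. and Wang, C. (2024). Statistical inference on kurtosis of elliptical distributions. arXiv:2408.12131.

## Appendix A. Proofs and supporting lemmas

The lemmas concern the construction of Section 2.1. Thus $q<9$, and $n^{\delta/21}\le k\le(2n)^{1/20}$ for large $n$. Put $\mu_\ell=n^{-1}\sum_iS_i^\ell$. For a large constant $C_0$, consider the conditions
$$\max|\hat\rho_{jj'}-\rho_{jj'}|\le\sqrt{k/n}\,\log n,\quad \max_{j\ne j'\in J}|\rho_{jj'}|\le k^{-6},\quad |J'|\ge\frac n2,\quad \sum_{j,j'\in J'}\rho_{jj'}^2\le\frac{C_0|J'|^2}r, \tag{6}$$
$$\tfrac12\le\mu_2\le2,\qquad \mu_4\le2K,\qquad \mu_q\le C_0. \tag{7}$$
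In (6), indices refer to draws, and the first maximum is over all drawn pairs.

The first condition holds with probability $1-o(1)$. This follows from Hoeffding's inequality for U-statistics and the identity $\tau=(2/\pi)\arcsin\rho$, valid for elliptical laws with continuous margins (Lindskog et al., 2003). Two independent draws satisfy $\mathbb E\rho_{jj'}^2\le1/r$, and $k^{14}/r\to0$. Markov's and Chebyshev's inequalities therefore show that (6) and (7) hold with probability at least $1-(8+K)/C_0-o(1)$.

We condition on the draws, the rows set aside and $S_1,\dots,S_n$, and we assume (6) and (7). The remaining rows are still independent. Constants $c,C$ may depend on $(\delta,q,K,C_0)$, but exponents of $\log n$ never depend on $C_0$.

A quantity is *negligible*, written $O(n^{-\infty})$, if it is $O(n^{-M})$ for every $M$. We write $Z\prec z$, or $Z=O_\prec(z)$, if $|Z|\le z\log^Cn$ outside an event of negligible probability, simultaneously for all indices involved.

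The function $|G'(t)|$ is proportional to $(1-t^2/p)_+^{(p-3)/2}$. For large $p$, the function $G$ is therefore convex, $|G'(t)|\le Ce^{-t^2/4}$ and $t^2|G''(t)|\le C$. On a bounded interval, $|G'|$ is bounded below and each derivative of $G$ is bounded. Put $t_*=4/\sqrt u$, so that $G(t_*)\le u/16$.

Define
$$F(x)=\frac1n\sum_iG(x/S_i),$$
and define the latent thresholds by $F(x_m)=2m/n$ and $x_0=\infty$. Then
$$F(x)\le Cx^{-q},\qquad x_m\le C(n/m)^{1/q},\qquad |F'(x)|\ge\tfrac14F(x)^{3/2}. \tag{8}$$
The first two bounds are Markov's inequality. For the third, convexity gives $F(x)\le y|F'(x)|+2/y^2$, and we take $y=2F(x)^{-1/2}$.

Finally, let $P_i(x)$ be the proportion of $j\in J$ with $|X_{ij}|>x$, and $Q_i(x)$ the proportion of $j\in J'$ with $|X_{ij}|\le x$.

**Lemma A.1.**

*(a) We have $\sup_t|P(t)-G(t)|\prec k^{-1/2}$ and $\sup_t|Q(t)-1+G(t)|\prec k^{-1/2}$. The first bound also holds with $\hat\rho$ in place of $\rho$. In particular, $\Gamma_g,\hat\Gamma_g,\Lambda,\hat\Lambda$ are negligible for $t\ge t_*$ and $g\in\mathcal G$.*

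*(b) Uniformly in their arguments and in $g\in\mathcal G$,*
$$|\hat\Gamma_g-\Gamma_g|\le(nk)^{-1/2}\Gamma_{|g|}+O(n^{-\infty}),\qquad |\hat\Lambda-\Lambda|\le(nk)^{-1/2}\Lambda+O(n^{-\infty}).$$

*(c) Let $\psi\in[0,1]$ be a function of $(V_j)_{j\in J}$, and let $0\le s<s'\le\log n$. Up to negligible additive terms,*
$$\mathbb E\big[\psi\{Q(s')-Q(s)\}\big]\asymp\mathbb E\psi\int_s^{s'}e^{-z^2/2}dz,\qquad \mathbb E[\psi Q(s)^2]\le C\Big(\frac sr+s^2\Big)\mathbb E\psi.$$

*Proof.* (a) Write $V=Z/R$ with $Z\sim N(0,\Sigma)$ and $pR^2\sim\chi_p^2$. Since $R-1\prec p^{-1/2}$, it suffices to prove the bounds for $Z$ and its Gaussian tail function.

We use Theorem 1(i) of Chen et al. (2015): if a centred Gaussian vector has unit variances and covariance matrix at most $\varrho I$, then
$$\mathbb E\prod_j\psi_j(Z_j)\le\prod_j\{\mathbb E\psi_j(Z_j)^\varrho\}^{1/\varrho}$$
for all measurable $\psi_j\ge0$. By (6), we may take $\varrho=2$ for $J$, with either $\rho$ or $\hat\rho$, and $\varrho=|J'|\sqrt{C_0/r}$ for $J'$. Apply the inequality to exponentials of indicators and use Hoeffding's lemma. Each proportion then deviates from its mean by more than $y$ with probability at most $2e^{-cky^2}$. A union bound over $n$ quantiles and monotonicity give the uniformity in $t$.

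(c) A $d$-dimensional subvector of $V$ with correlation matrix $\Omega$ has density
$$\varphi_\Omega(v)=c_{p,d}\,|\Omega|^{-1/2}\big(1-v^\top\Omega^{-1}v/p\big)_+^{(p-d-2)/2}.$$
Let $d\le k+2$ and $\Omega\succeq I/3$. The complement of the cube $\|v\|_\infty\le\log n$ has negligible probability. On the cube, $\varphi_\Omega$ equals the $N(0,\Omega)$ density times $1+o(1)$, because $p\ge k^{20}$. Setting to zero any off-diagonal entries of size at most $2k^{-6}$ changes this density by another factor $1+o(1)$.

Up to such factors, $(V_j)_{j\in J}$ is therefore independent of any one coordinate in $J'$, and that coordinate is standard normal. This proves the first claim.

The same comparison applies to a pair in $J'$ with $|\rho_{jj'}|\le1/2$, and gives $\mathbb E[\psi\mathbf 1(|V_j|\le s,|V_{j'}|\le s)]\le Cs^2\mathbb E\psi$. For any other pair, this expectation is at most $Cs\,\mathbb E\psi$. By (6), such pairs form a fraction at most $4C_0/r$. This proves the second claim.

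(b) Consider correlation matrices of order at most $k+1$ whose off-diagonal entries are at most $2k^{-6}$ in absolute value. On the cube, $\|\Omega^{-1}v\|_\infty\le2\log n$. Differentiation shows that all second partial derivatives of $\varphi_\Omega(v)$ in the off-diagonal entries are $O(\log^4n)\varphi_I(v)$.

Our statistics depend only on absolute values, so we may average $\varphi_\Omega$ over all changes of sign of the coordinates. The averaged density has zero gradient in the off-diagonal entries at $\Omega=I$. Replacing $\rho$ by $\hat\rho$ therefore changes it on the cube by a relative amount at most
$$Ck^4\cdot k^{-6}\cdot\sqrt{k/n}\,\log^5n\le(nk)^{-1/2}.\qquad\square$$

The next lemma removes a bias by a truncated Neumann series. This is the idea behind iterated bootstrap bias correction (Hall and Martin, 1988; Koltchinskii, 2021).

**Lemma A.2.** *For each $0<\lambda\le2h$ there is $g\in(\lambda\log^Cn)\,\mathcal G$ with $\sup_t|\hat\Gamma_g(t)-\hat\Lambda(\lambda,t)|\le n^{-2}$.*

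*Proof.* For $t\ge t_*$, both functions are negligible. Parametrize $[0,t_*]$ by $y=G(t)$. The inverse of this map has bounded derivatives of each order. With $\hat{\mathbb E}$ denoting expectation under the estimated correlations, put
$$\alpha_\nu(y)=\frac1{\nu!}\hat{\mathbb E}(P(t)-y)^\nu,\qquad \alpha_\nu^*(y)=\frac1{\nu!}\hat{\mathbb E}\big[(P(t)-y)^\nu Q(\lambda t)\big].$$
On expanding the powers, these become combinations, with bounded total weight, of polynomials in $y$ times integrals of the respective forms
$$t^d\int_{[-1,1]^d}\varphi_\Omega(tv)\,dv,\qquad \lambda t^{d+1}\int_{[-1,1]^{d+1}}\varphi_\Omega(tv,\lambda tv_0)\,dv\,dv_0,\qquad d\le\nu.$$
In a fixed dimension, each derivative of $\varphi_\Omega$ is bounded for large $p$. For fixed $\nu$ and $s$, it follows that $\|\alpha_\nu\|_{C^s}\le C$ and $\|\alpha_\nu^*\|_{C^s}\le C\lambda(1+\lambda)^s$.

Lemma A.1(a) gives $\hat{\mathbb E}|P(t)-y|^\nu\le Ck^{-\nu/3}$. The interpolation inequality $\|\alpha\|_{C^s}^2\le C\|\alpha\|_\infty\|\alpha\|_{C^{2s}}$ then yields $\|\alpha_\nu\|_{C^s}\le Ck^{-1/6}$ for $\nu\ge1$.

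For a fixed integer $M$, define
$$\mathcal B\psi=\sum_{\nu=1}^{M-1}\alpha_\nu\psi^{(\nu)},\qquad g_*=\sum_{\nu=0}^{M-1}\alpha_\nu^*g_0^{(\nu)},\qquad g=\sum_{i=0}^{M-1}(-\mathcal B)^ig_*.$$
The function $g$ vanishes on $[G(t_*),u/8]$, and we extend it by zero to $[0,1]$. Each fixed $C^s$ norm of $g$ is at most $\lambda\log^Cn$. Taylor's theorem gives
$$\hat\Lambda=g_*+O(k^{-M/3}),\qquad \hat\Gamma_g=g+\mathcal Bg+O(k^{-M/3}\log^Cn).$$
Moreover, $g+\mathcal Bg-g_*=-(-\mathcal B)^Mg_*=O(k^{-M/6}\log^Cn)$. Take $M$ large in terms of $\delta$. $\square$

The last lemma controls the effect of ranking, using a linearization in the manner of Bahadur (1966).

**Lemma A.3.** *Uniformly in $g\in\mathcal G$, $1\le m<n/2$ and $0\le m'<n/2$,*
$$\sum_i\Big\{g(\hat P_i(m))\hat Q_i(m')-\mathbb E\big[g(P_i(x_m))Q_i(x_{m'})\big]\Big\}\prec\min\Big\{\sqrt{m+m'},\ \sqrt{\frac nk}\Big(1+\frac1{x_m}+\frac1{x_{m'}}\Big)\Big\}.$$

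*Proof.* Since $g(y)=\frac12\int_0^1g'''(s)(y-s)_+^2ds$, it suffices to treat $g(y)=(y-s)_+^2$ with $s$ in a grid of mesh $1/n$. There are then only polynomially many indices. We omit the arguments of $\hat P_i,P_i,\hat Q_i,Q_i$.

By Bernstein's inequality, the number of entries of a column above $x_m$ is $m+O_\prec(\sqrt m)$. This set of entries and the set of the $m$ largest entries are nested. The same holds in the lower tail, so
$$\sum_i|\hat P_i-P_i|\prec\sqrt m,\qquad \sum_i|\hat Q_i-Q_i|\prec\sqrt{m'}. \tag{9}$$
The independent variables $g(P_i)Q_i$ have total variance at most $\sum_i\mathbb EP_i=2m$. By Lemma A.1(a), their total variance is also $O_\prec(n/k)$. Their centred sum is thus $O_\prec(\min\{m,n/k\}^{1/2})$. Together with (9), this proves the first bound.

For the second bound we may assume $x_m,x_{m'}\ge k^{-1/2}$, since otherwise it follows from the first. If $m\le n/k$, then (9) lets us replace $\hat P_i$ by $P_i$ at a cost $O_\prec(\sqrt{n/k})$. The same applies to $m'$ and $\hat Q_i$.

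If $m>n/k$, then by (8) the $m$th largest entry of each column is $x_m+O_\prec(k^{3/2}n^{-1/2})$. It is thus within $n^{-1/3}$ of $x_m$, and the lower tail is symmetric. Monotonicity, Lemma A.1(a) and $t|G'(t)|\le C$ give $\max_i|\hat P_i-\mathbb EP_i|\prec k^{-1/2}$. The same holds for $\hat Q_i$ if $m'>n/k$.

The map $(y,z)\mapsto g(y)z$ has a Lipschitz gradient. Let $(w_i,w_i')$ be this gradient at $(\mathbb EP_i,\mathbb EQ_i)$. By (9),
$$\sum_i\{g(\hat P_i)\hat Q_i-g(P_i)Q_i\}=\sum_iw_i(\hat P_i-P_i)+\sum_iw_i'(\hat Q_i-Q_i)+O_\prec(\sqrt{n/k}).$$

We bound the first sum on the right; the second is treated in the same way. Let $\bar w$ be the average of the $w_i$ with weights $S_i^{-1}|G'(x_m/S_i)|$. Since $\sum_i\hat P_i=2m=\sum_i\mathbb EP_i$, Bernstein's inequality and Lemma A.1(a) give $\bar w\sum_i(\hat P_i-P_i)\prec\sqrt{n/k}$.

For one column and one sign, consider
$$\sum_i(w_i-\bar w)\{\mathbf 1(\pm X_{ij}\ge y)-\mathbf 1(\pm X_{ij}\ge x_m)\},\qquad |y-x_m|\le n^{-1/3}.$$
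By the choice of $\bar w$, its mean has zero derivative at $y=x_m$. The second derivative of the mean is $O(n/x_m^2)=O(nk)$, so the mean is $O(n^{1/3}k)$. Its variance is $O(n^{2/3}k^{1/2})$. Split the weights by sign, apply Bernstein's inequality on a grid of mesh $n^{-2}$, and use monotonicity. This bounds the whole process by $O_\prec(n^{1/3}k)$. Evaluate it at the relevant order statistic and average over the columns. Since $n^{1/3}k\le\sqrt{n/k}$, the proof is complete. $\square$

### A.1. Proof of Theorem 2.1

We use Le Cam's two-point method. If two samples are within total variation distance $1/2$, then under one of the two models every estimator errs by at least half the difference of the parameters with probability at least $1/4$. It suffices to obtain the two terms of the bound separately.

Split the coordinates into blocks of size $s=\lfloor p/r\rfloor$, with possibly one smaller block. There are at most $3r$ blocks. Let $\Sigma$ have correlation $\rho\in[1/2,1)$ within blocks and $0$ between blocks. Then $\operatorname{tr}\Sigma^2\le ps\le p^2/r$, as required. Also $\operatorname{tr}\Sigma^4\ge p$ and
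$$\frac{\operatorname{tr}\Sigma^4}{\operatorname{tr}^2\Sigma^2}\le\frac{s^2}{\operatorname{tr}\Sigma^2}\le\frac4{\lfloor r\rfloor},$$
which is the claim about $\Sigma$ in Remark 1.

For the term $\varepsilon_n$ we may assume $r\le n$, since otherwise $\varepsilon_n\le n^{-1/2}$. In Example 2.1, take
$$B=(nrb_n)^{1/(q+1)},\qquad \pi_n=c_1B^{-q}.$$
Both models have $\mathbb ES^q\le(1+2^qc_1)\,\mathbb E(\chi_p^2/p)^{q/2}\le K$ for small $c_1$ and large $p$. At $\rho=1$, a union bound over the blocks bounds (5) by
$$3nr\big(2n^{-9/2}+2\pi_nb_n/B\big)=6c_1+o(1).$$
By continuity, (5) is at most $7c_1+o(1)$ for some $\rho=\rho_n<1$. This is below $1/2$ when $c_1$ is small. By (4), the two kurtoses differ by $(15+o(1))c_1B^{4-q}\asymp\varepsilon_n$.

For the term $n^{-1/2}$, let $Y=2^\zeta Z$, where $\zeta$ is Bernoulli with mean $\pi_0$ or $\pi_0+c_2n^{-1/2}$. For a small fixed $\pi_0>0$, Assumption 2.2 holds, and the kurtosis $(1+15\pi_0)/(1+3\pi_0)^2$ has positive derivative in $\pi_0$. The Kullback–Leibler divergence between the samples is at most $c_2^2/\{\pi_0(1-\pi_0)\}$. Take $c_2$ small and apply Pinsker's inequality. $\square$

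### A.2. Proof of Theorem 2.2

The replacements of $r$ and $q$ in Section 2.1 enlarge $\mathcal M_n$, and either one leaves $\varepsilon_n=O(n^{-1/2-c})$. We may therefore work in the setting of the lemmas.

Put $\gamma=(q-8)/(8q)$, so that $0\le\gamma<1/72$. Fix $\beta$ with $1/2<\beta<5/(q+1)$, which is possible because $q<9$. Define
$$\eta_m=\min\Big\{\sqrt m,\ \sqrt{\frac nk}\Big(1+\frac1{x_m}\Big)\Big\},\qquad e_m=\sqrt n\,\Big(\frac mn\Big)^{4/q}k^{-\gamma}.$$
Both are at least $1$. Direct calculation gives
$$\sqrt m\le e_m\ \text{ if }m\le nk^{-1/4},\qquad \eta_m\le e_m\ \text{ if }x_m\ge1,\qquad \bar x_m^4e_m=\sqrt n\,k^{-\gamma}\log^4n. \tag{10}$$

**Step 1: the functions $\hat H_m$.** Let
$$H_m(\lambda)=\sum_i\Lambda(\lambda,x_m/S_i),\qquad D(x)=\sum_i\frac1{S_i}\Gamma_{g_0}(x/S_i)\mathbf 1(x/S_i\le t_*).$$
The function $D$ is nonincreasing. From (7) and the lower bounds for $G$ and $|G'|$ on $[0,t_*]$,
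$$D(x)\le Cnx^{-q-1},\qquad D(x)\le Cn|F'(x)|,\qquad x_mD(x_m)\le Cm. \tag{11}$$
For $0\le\lambda<\lambda'\le2h$, Lemma A.1(a) and (c) give, up to negligible terms,
$$c\,e^{-(\lambda't_*)^2/2}(\lambda'-\lambda)x_mD(x_m)\le H_m(\lambda')-H_m(\lambda)\le C(\lambda'-\lambda)x_mD(x_m). \tag{12}$$

At $t_i=x_m/S_i$, the criterion (2) is $O_\prec(\eta_m)$. This follows from Lemma A.3 with $m'=0$ and from Lemma A.1(b), because $\sum_i\Gamma_{|g|}(t_i)\le2m$ and $m(nk)^{-1/2}\le\eta_m$. Consequently
$$\sup_{g\in\mathcal G}\Big|\sum_i\hat\Gamma_g(\hat t_{im})-\sum_i\hat\Gamma_g(x_m/S_i)\Big|\prec\eta_m.$$
Apply this to the function given by Lemma A.2. Then use Lemma A.1(b) and $H_m(\lambda)\le C\lambda m+O(n^{-\infty})$ to obtain
$$\hat H_m(\lambda)-H_m(\lambda)\prec\lambda\eta_m,\qquad 1/n\le\lambda\le2h. \tag{13}$$

**Step 2: the levels $m\ge m_1$.** Put $a=x_{m_0}$ and $b=ah$. By (7) and the Cauchy–Schwarz inequality, at least a fraction $1/(32K)$ of the $S_i$ are at least $1/2$. Since $G(1)\ge1/4$, we get $F(1/2)\ge u$. Thus $1/2\le a\le C$.

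Since $F(a)\ge0.9u$, at least a fraction $0.4u$ of the rows have $G(a/S_i)\ge u/2$. At most a fraction $0.2u$ have $S_i^2>10/u$. Hence at least $0.2un$ rows satisfy $a/t_*\le S_i\le C$ and $\Gamma_{g_0}(a/S_i)\ge1/2$. Our choice of $h$ gives $e^{-(2ht_*)^2/2}=k^{-1/50}$. The density comparison in the proof of Lemma A.1 now shows that
$$aD(a)\ge cn,\qquad |F'|\ge ck^{-1/50}\ \text{ on }[0,2b]. \tag{14}$$

By (12) and (14), $H_{m_0}$ increases at a rate of at least $cnk^{-1/50}$ on $[0,2h]$, up to negligible terms. Lemma A.3 bounds $T(m_0,m)-H_{m_0}(x_m/a)$, and (13) bounds $\hat H_{m_0}-H_{m_0}$. Both $H_{m_0}$ and $\hat H_{m_0}$ are monotone, so inversion gives
$$\min\{\hat\lambda(m_0,m),2h\}-\min\{x_m/a,2h\}\prec\frac{k^{1/50}}{\sqrt n}\min\Big\{1,\ \frac{1+1/x_m}{\sqrt k}\Big\}. \tag{15}$$

By (14), $x_1>3b/2$, and consecutive thresholds in $[0,2b]$ differ by $O(k^{1/50}/n)$. Outside an event of negligible probability, (15) therefore shows that $m_1$ exists and
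$$|x_{m_1}/b-1|\le n^{-1/2}k^{-2/5}. \tag{16}$$
It also shows that
$$|\hat x_m^\ell-(x_m/a)^\ell|\le n^{-1/2}k^{-2/5},\qquad m\ge m_1,\quad \ell=2,4. \tag{17}$$
Here the factor $1/x_m$ in (15) disappears, because an error $\epsilon$ in $x_m/a$ causes an error $O(h^2\epsilon(x_m+\epsilon))$ in its $\ell$th power.

By (14), (16) and Bernstein's inequality, the two order statistics that define level $m_1$ in each column have absolute value $b+O_\prec(k^{1/50}n^{-1/2})$. With $b^\pm=b(1\pm k^{1/20}n^{-1/2})$, we may thus assume
$$Q_i(b^-)\le\hat Q_i(m_1)\le Q_i(b^+)\quad\text{for all }i. \tag{18}$$

**Step 3: a maximal inequality.** Define
$$W^\pm(y)=\sum_ig_0(P_i(y))Q_i(b^\pm),\qquad \mathcal V(y)=\sum_i\mathbb E\big[g_0(P_i(y))Q_i(b^+)^2\big].$$
We can write $g_0(P_i(y))=\int_0^1g_0'(s)\mathbf 1(M_i(s)>y)\,ds$, where $M_i(s)$ is an order statistic of $(|X_{ij}|)_{j\in J}$. For fixed $s$, symmetrize with random signs, order the rows by $M_i(s)$, and apply Doob's $L^2$ inequality. Jensen's inequality in $s$ then gives
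$$\mathbb E\sup_{y'\ge y}|W^\pm(y')-\mathbb EW^\pm(y')|^2\le16\,\mathcal V(y).$$
The function $\mathcal V$ is continuous and nonincreasing. Hence the variable
$$\Xi=\sum_\pm\sum_{\nu\ge0}\frac{r^2}{2^\nu(1+\nu)^2}\ \sup_{y:\,r^2\mathcal V(y)\le2^\nu}|W^\pm(y)-\mathbb EW^\pm(y)|^2$$
has mean at most $64$. At a cost of $64/C_0$ in probability, we assume $\Xi\le C_0$. Then, for all $y$,
$$|W^\pm(y)-\mathbb EW^\pm(y)|\le\frac Cr\{1+r^2\mathcal V(y)\}^{1/2}\log\{e+r^2\mathcal V(y)\}. \tag{19}$$

**Step 4: the levels $m<m_1$.** Write $x=x_m$, $D=D(x_m)$ and $\lambda=b/x$. By (8) and (16), we have $x\ge b/2\ge1$ and $cn^{-1/q}\le\lambda\le2$. We claim that, whenever $xD\ge e_m\log^3n$,
$$|T(m,m_1)-H_m(\lambda)|\le\lambda e_m\log^Cn+\frac Cr(1+rbD)^\beta. \tag{20}$$

Suppose first that $m>nk^{-1/4}$. Lemma A.3, (16) and $t|G'(t)|\le C$ bound the left side by $C\sqrt n\,k^{-2/5}$. By (8), $\lambda e_m\ge c\sqrt n\,k^{-1/32-1/8-\gamma}$, which is larger. So (20) holds.

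Now suppose that $m\le nk^{-1/4}$. Put $\Delta=\sqrt m\log^2n$. By (10) and (11), $\Delta=o(xD)$ and $\Delta=o(m)$. Define $y^-<x<y^+$ by $nF(y^\mp)=2(m\pm\Delta)$. Convexity and (11) give $n\{F(x/2)-F(x)\}\ge cxD$, so $y^-\ge x/2$. Bernstein's inequality gives $P_i(y^+)\le\hat P_i(m)\le P_i(y^-)$ for all $i$ and all such $m$, outside an event of negligible probability. With (18),
$$W^-(y^+)\le T(m,m_1)\le W^+(y^-). \tag{21}$$

Let $\psi_i=g_0(P_i(y^-))-g_0(P_i(y^+))$. Since $g_0$ is Lipschitz, $\sum_i\mathbb E\psi_i\le C\Delta$. Rows with $S_i<x/(2t_*)$ contribute negligibly to the expectations below, and the other rows have $b^+/S_i\le C\lambda$. Lemma A.1(c), applied to $\psi_i$ and to $g_0(P_i(x))$, therefore yields
$$|\mathbb EW^\pm(y^\mp)-H_m(\lambda)|\le C\lambda\Delta+C\lambda m\,k^{1/20}n^{-1/2}\le C\lambda\Delta$$
and
$$\mathcal V(y^+)\le\mathcal V(y^-)\le C\Big(\frac\lambda r+\lambda^2\Big)(xD+\Delta)\le C\Big(\frac{bD}r+\lambda^2m\Big).$$
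By (19), each of the two bounds in (21) differs from its mean by at most $Cr^{-1}(1+rbD)^\beta+C\lambda\sqrt m\log n$. Since $\sqrt m\le e_m$, this proves (20).

By (12), $H_m$ increases at a rate of at least $cxD$ on $[0,4]$, up to negligible terms. Put
$$\epsilon_m=\frac{e_m\log^Cn}{xD}+C\,\frac{(1+rbD)^\beta}{rbD},$$
with sufficiently large constants. If $\epsilon_m\le1/2$, then (13) and (20) give $|\hat\lambda(m,m_1)/\lambda-1|\le\epsilon_m$.

For every level, let $z_m=\min\{x_m/a,L\}$. Since $h/\lambda=x_m/a\le\bar x_m$, we obtain $|\hat x_m^\ell-z_m^\ell|\le Cz_m^4\epsilon_m$ when $\epsilon_m\le1/2$. In all cases,
$$|\hat x_m^\ell-z_m^\ell|\le\min\{\bar x_m,L\}^4. \tag{22}$$
If $\epsilon_m>1/2$, then either $D\le4e_m\log^Cn/x$ or $D\le C/(rb)$. Combining these cases with (10) and (11), we find for every $m<m_1$ that
$$D(x_m)\,|\hat x_m^\ell-z_m^\ell|\le\Psi(x_m), \tag{23}$$
where
$$\Psi(x)=\frac{\sqrt n\,k^{-\gamma}\log^Cn}x+Cn^\beta(rb)^{\beta-1}x^{4-\beta(q+1)}+\frac{CL^4}{rb}.$$

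**Step 5: summation over levels.** Put $\omega_m=A(m)-A(m-1)$ and $A^*(x)=\sum_i\Gamma_{g_1}(x/S_i)$. Each new level adds two entries per column, so $0\le\omega_m\le C$. Also $\sum_m\omega_m\le n$ and $A^*\le CnF$. Moreover,
$$A(m)-A^*(x_m)\prec\eta_m,\qquad A^*(x)-A^*(x')\le C(x'-x)D(x)+O(n^{-\infty})\quad(x<x'). \tag{24}$$
The first bound is Lemma A.3. For the second, note that $\Gamma_{g_1}$ is Lipschitz and is negligible where $G\le1/8$, whereas $\Gamma_{g_0}\ge1/2$ where $G>1/8$.

Write $R_n=nL^{4-q}+\sqrt n\,k^{-\gamma}\log^Cn$. We show that
$$\sum_m\omega_m|\hat x_m^\ell-z_m^\ell|=O(R_n),\qquad \ell=2,4. \tag{25}$$

The levels $m\ge m_1$ are covered by (17).

Next, let $m^*$ be the largest level with $x_{m^*}>aL$, if there is one. By (22) and (24), the levels $m\le m^*$ contribute at most $L^4\{A^*(aL)+e_{m^*}\log^Cn\}$. This is $O(R_n)$ by (8), (10) and $L\le\bar x_{m^*}$.

Divide the remaining levels into $O(\log n)$ intervals, on each of which the three monotone sequences $m$, $x_m$ and $\max\{D(x_m),n^{-2}\}$ vary by a factor of at most $2$. For such an interval $[m',m'']$ and any $m$ in it, (24) gives
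$$\sum_{i=m'}^{m''}\omega_i\le C(x_{m'}-x_{m''})D(x_m)+e_m\log^Cn.$$
Choose the $m$ with the largest error. Use (23) for the first term on the right, and (22) and (10) for the second. The ranges $[x_{m''},x_{m'}]$ are disjoint, and $\Psi$ varies by a bounded factor on each. These levels therefore contribute at most
$$C\int_1^{aL}\Psi(x)\,dx+\sqrt n\,k^{-\gamma}\log^Cn.$$
Since $\beta(q+1)<5$, the last two terms of $\Psi$ integrate to at most
$$CnL^{4-q}\Big\{\Big(\frac{L^{q+1}}{nrb}\Big)^{1-\beta}+\frac{L^{q+1}}{nrb}\Big\}\le CnL^{4-q},$$
by the definition of $L$. This proves (25).

**Step 6: conclusion.** Let $m(x)$ be the number of levels with $x_m>x$. Then
$$\sum_m\omega_mz_m^\ell=\int_0^L\ell y^{\ell-1}A(m(ay))\,dy,\qquad \frac{n\kappa_\ell\mu_\ell}{a^\ell}=\int_0^\infty\ell y^{\ell-1}A^*(ay)\,dy.$$
Since $|2m(x)-nF(x)|\le2$ and $g_1$ is Lipschitz, $|A^*(x)-A^*(x_{m(x)})|\le C$. As $x_{m(x)}>x$, the bounds (8), (10) and (24) give
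$$|A(m(x))-A^*(x)|\le C+\sqrt n\,k^{-\gamma}\min\{x^{-1},x^{-4}\}\log^Cn.$$
The part of the second integral beyond $L$ is $O(nL^{4-q})$, and $L^4=O(nL^{4-q})$. The two integrals thus differ by $O(R_n)$.

By Lemma A.1(a), (b) and the bounds $\Gamma_{g_1},\hat\Gamma_{g_1}\le CG$, we have $\kappa_\ell\asymp1$ and $\hat\kappa_\ell-\kappa_\ell=O((nk)^{-1/2})$. With (25), it follows that $\hat\mu_\ell=\mu_\ell/a^\ell+O(R_n/n)$. The unit $a$ cancels in the ratio, and
$$\hat\theta_n=\frac p{p+2}\,\frac{\mu_4}{\mu_2^2}+O\big(L^{4-q}+n^{-1/2}k^{-\gamma}\log^Cn\big).$$
This holds with probability at least $1-(72+K)/C_0-o(1)$, uniformly over $\mathcal M_n$.

Since $h\asymp\sqrt{\log n}$, we have $L^{4-q}\le C(\varepsilon_n+n^{-1/2}k^{-\gamma})$. Restoring the rows that were set aside changes $\mu_2$ and $\mu_4$ by $O_p((nk)^{-1/2})$. As $C_0$ is arbitrary, and $\gamma>0$ when $q>8$, both parts of the theorem follow. $\square$

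### A.3. Proof of Theorem 2.3

Condition (3) is equivalent to $\sqrt n\,\varepsilon_n\to0$. Its sufficiency therefore follows from Theorem 2.2(ii).

A Taylor expansion gives
$$\theta_n^\circ-\theta=\frac p{p+2}\cdot\frac1n\sum_i\big\{S_i^4-\mathbb ES^4-2(\mathbb ES^4)(S_i^2-1)\big\}+O_p(n^{-1}). \tag{26}$$
The summands have variance $\sigma^2$ and bounded moments of order $q/4>2$. Lyapunov's theorem gives the normal limit.

For necessity, suppose that $\sqrt n\,\varepsilon_n$ stays bounded away from zero along a subsequence. Then $r\le n$ eventually along it. Take the two models used for the term $\varepsilon_n$ in Section A.1. Since $q>8$, we have $\pi_nB^8\to0$. Hence $\mathbb E(S^2-1)^4\to0$ and $\sigma\to0$ in both models, and (26) gives $\theta_n^\circ-\theta=o_p(n^{-1/2})$. An estimator within $o_p(n^{-1/2})$ of $\theta_n^\circ$ would then have error $o_p(\varepsilon_n)$ under both models. This contradicts the two-point bound of Section A.1. $\square$
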